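# Robust Exact DAC with Hölder Continuous Protocols: The Critical Exponent 1 − 1/m

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular a dynamic average consensus (DAC) protocol can be if its steady-state error is to vanish. The reference signals are arbitrary except for a known bound on their $m$-th derivative. The graph is undirected, and a bound on its size is known. For $m\ge2$ and every $0<\beta<1-1/m$, we construct a finite-dimensional, time-invariant protocol with a $\beta$-Hölder vector field and linear outputs. Along every solution, from every initial state, the estimates equal the average after a finite time. The protocol measures no derivatives, and its number of states per agent depends only on $m$ and $\beta$. Conversely, for $m\ge1$ and $\beta>1-1/m$, no protocol with a uniformly $\beta$-Hölder vector field and local Lipschitz outputs has zero steady-state error on a connected graph that is not complete. The case $\beta=1-1/m$, $m\geq 2$, remains open. The construction is an existence proof and is not meant for implementation.

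## I. Introduction

In DAC, each agent of a network measures a time-varying reference signal and tries to follow the average of all the signals by talking only to its neighbors. The problem arises in distributed estimation, formation control and optimization [1]. A protocol is *robust* if it needs no special initialization, so that it recovers after agents join or leave. It is *exact* on a class of signals if its steady-state error vanishes on the whole class.

Linear protocols [2] leave an error unless they contain a model of the signals [3]. Protocols based on the sign function are exact for signals with bounded first derivative [4], [5]. EDCHO [7] and its robust version REDCHO [8] treat higher derivatives by adapting Levant's differentiator [6]; global convergence of REDCHO was proved recently in [9]. At order $m$, these protocols feed back disagreements with the exponents $1-1/m,\ 1-2/m,\dots,0$, so their last term is still discontinuous. A fixed boundary layer [1] or a prescribed performance design [10] removes the discontinuity but leaves a residual error. A shrinking boundary layer [11] has unbounded gain.

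Gudeta, Karimoddini and Davoodi [12] sought a protocol that is robust, exact, continuous and derivative-free at once. They combined smooth feedback on the edges with a feedforward of the neighbors' signals. Their exactness condition, however, restricts the network to a complete graph (Section V).

This paper shows that their goal can be reached on every undirected graph, and finds the regularity at which it becomes impossible. For signals with bounded $m$-th derivative, $m\ge2$, and outputs that are Lipschitz in the state, the critical Hölder exponent of the vector field is $1-1/m$. Theorem 1 attains every smaller exponent, given bounds on the derivative and on the network size. Theorem 2, which is elementary, excludes every larger exponent on graphs that are not complete. For $m=1$, the class considered in [12], Corollary 1 gives an exact protocol whose vector field and outputs are both Hölder continuous.

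Compared with [4], [5], [7]–[9], the *whole* vector field is now almost as regular as the most regular nonlinear term of EDCHO. We know of no published finite-dimensional protocol with a uniformly continuous vector field that is exact for these signal classes on general graphs. The proof borrows random projections from [13], the clocked two-register simulation of a map from [14], and iterated smoothing in the manner of [15]. Its code for signals is related in spirit to metastability-containing circuits [16].

## II. Mathematical preliminaries and problem formulation

Let $\mathcal G$ be an undirected graph on $N\le\bar N$ agents, with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. We use maximum norms. The function $\operatorname{sat}$ clips to $[-1,1]$, and $\lceil x\rfloor^\beta=|x|^\beta\operatorname{sgn}x$. Scalar functions act componentwise. The bound $|z^{(m)}|\le\psi$ means that $z^{(m-1)}$ is $\psi$-Lipschitz.

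A map $f$ is *$\beta$-Hölder* if there is one constant $M$ such that $|f(p)-f(p')|\le M|p-p'|^\beta$ whenever $|p-p'|\le1$. Lipschitz maps, and bounded Hölder maps, extend from arbitrary subsets [17]. A Hölder vector field has global solutions, but they need not be unique. Our positive results concern **all** solutions.

**Lemma 1.** Let $\mathcal E$ be a metric space and $S\subset\mathcal E\times[-1,1]^d$. Suppose that $|u-u'|\le\delta$ whenever $(p,u),(p',u')\in S$ and $\operatorname{dist}(p,p')\le1$. Then there is a 2-Lipschitz map $\mathcal E\to[-1,1]^d$ whose value at $p$ is within $\delta$ of $u$ for every $(p,u)\in S$.

*Proof.* Take $\min\{1,\inf_{(p',u')\in S}(u'+2\operatorname{dist}(p,p'))\}$ in each component. ∎

**Lemma 2.** For each $\bar N$ there are $\mathsf A,\mathsf b,\mathsf k$ of order $m$ such that, on every graph with $N\le\bar N$, the system
$$E^{(m)}=-\mathcal L^2u,\qquad \dot q_i=\mathsf Aq_i+\mathsf bE_i,\qquad u_i=\mathsf k^{\rm T}q_i,$$
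with $E(t)\in\operatorname{range}\mathcal L$, is exponentially stable.

*Proof.* Realize the stable transfer function $k(s+1)^{m-1}/(\varepsilon s+1)^m$. Each of the finitely many possible eigenvalues $\ell>0$ of $\mathcal L^2$ gives the polynomial $s^m(\varepsilon s+1)^m+\ell k(s+1)^{m-1}$. For $\varepsilon=0$ and large $k$ it is Hurwitz. As $\varepsilon\downarrow0$, the $m$ additional roots satisfy $\varepsilon s\to-1$. ∎

Agent $i$ measures $z_i(t)\in\mathbb R$. Write $\bar z_i$ for the average of the signals over its connected component. A *protocol* is a finite-dimensional system
$$\dot x=\mathcal F(t,x,z),\qquad \gamma_i=\mathcal O_i(t,x,z),\tag{1}$$
where $\mathcal O_i$ depends on $z_j$ only for $j\in\mathcal N_i\cup\{i\}$. It has *regularity* $\beta$ if $\mathcal F$ is continuous and $\beta$-Hölder in $(x,z)$, and each $\mathcal O_i$ is Lipschitz in $x$, uniformly in $t$.

**Problem 1.** Given $m$ and $\psi>0$, find the $\beta\in(0,1]$ for which a distributed protocol of regularity $\beta$ achieves $\gamma_i-\bar z_i\to0$ for all signals with $|z^{(m)}|\le\psi$.

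## III. Proposed robust DAC

### A. The algorithm

The algorithm uses a block that tracks exactly for a limited time from one prescribed initial state. Section IV constructs it.

**Proposition 1.** Let $m\ge2$ and $0<\beta<1-1/m$. There is $d=d(m,\beta)$ such that, for each $\bar N$, there are $\kappa>0$, $X^*\in\mathbb R^d$ and a bounded $\beta$-Hölder map $f$ with the following property. Let $o$ and $y$ denote two distinguished coordinates of $X\in\mathbb R^d$. Let $N\le\bar N$, and let $\zeta:[0,\frac12]\to\operatorname{range}\mathcal L$ satisfy $|\zeta^{(m)}|\le\kappa$ and $\zeta^{(l)}(0)=0$ for $l<m$. Then every solution of
$$\dot X_i=f(t,X_i,e_i,\bar y_i),\quad X_i(0)=X^*,\quad e=\zeta-\mathcal L^2o,\quad \bar y_i=\max_{j\in\mathcal N_i\cup\{i\}}y_j\tag{2}$$
has $e\equiv0$ on $[0,\frac12]$.

Choose smooth 2-periodic functions as follows.

- $\alpha$ has values in $[0,\frac14]$, is positive exactly on $(0.2,1.8)$, and equals $\frac14$ on $[0.4,1.6]$.
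- $\theta$ has values in $[0,\frac12]$ and equals $\int_0^s\alpha$ on $[0.2,1.8]$.
- $\varpi$ is supported in $[0.4,1.6]$, and $\varpi(s)+\varpi(s+1)=1$.
- $\chi\ge0$ is supported in $[-0.2,0.2]$.

Agent $i$ runs a clock, a linear filter and two blocks $\nu=0,1$. With $s_i^\nu=s_i+\nu$,
$$\begin{aligned}
\dot s_i&=1+\textstyle\sum_{j\in\mathcal N_i}\lceil s_j-s_i\rfloor^\beta,\\
\mathsf p_i^{(m)}&=\mathsf k^{\rm T}\mathsf q_i,\qquad \dot{\mathsf q}_i=\mathsf A\mathsf q_i+\mathsf bE_i,\qquad E=\mathcal L(z-\mathcal L\mathsf p),\\
\dot X_i^\nu&=\alpha(s_i^\nu)f(\theta(s_i^\nu),X_i^\nu,e_i^\nu,\bar y_i^\nu)-\chi(s_i^\nu)\operatorname{sat}\lceil X_i^\nu-X^*\rfloor^\beta,\\
e_i^\nu&=\varpi(s_i^\nu)\operatorname{sat}(E_i/\Lambda)-(\mathcal L^2o^\nu)_i,\\
\gamma&=z-\mathcal L(\mathsf p+\Lambda o^0+\Lambda o^1).
\end{aligned}\tag{3}$$
Evaluating (3) takes two exchanges between neighbors and involves no algebraic loop.

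**Theorem 1.** Let $m\ge2$, $0<\beta<1-1/m$, $\psi>0$ and $\bar N$ be given. If $\Lambda$ and $\int_{-0.2}^{0.2}\chi$ are large enough, then (3) is a time-invariant protocol of regularity $\beta$ with the following property. On every fixed undirected graph with $N\le\bar N$, for all signals with $|z^{(m)}|\le\psi$, every solution from every initial state satisfies $\gamma_i=\bar z_i$ for all $i$ after a finite time. Each agent has $1+2m+2d(m,\beta)$ states.

*Proof.* The regularity is clear from (3). Work on one connected component.

The clocks synchronize in finite time, as in [18]. Indeed, the sum $U$ of their squared deviations from their mean satisfies $\dot U=-2\sum_{\rm edges}|s_i-s_j|^{1+\beta}\le-cU^{(1+\beta)/2}$ with $c>0$.

By Lemma 2, $E,\dots,E^{(m)}$ are eventually bounded by $C\psi$, where $C$ depends only on $m$ and $\bar N$. Take $\Lambda$ so large that eventually $|E|\le\Lambda$ and $\zeta=\varpi E/\Lambda$, as a function of $\theta$, has $m$-th derivative at most $\kappa$.

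During one phase with $\alpha>0$, a block moves by at most $B=\sup|f|$. For large $\int\chi$, one reset phase sends every coordinate of $X-X^*$ of size at most $B+1$ to zero, and reduces every larger one by at least $B+1$. So eventually each phase with $\alpha>0$ starts at $X^*$.

In the time variable $\theta$ the blocks then solve (2), so $e^\nu=0$ throughout the phase. At its end $\mathcal L^2o^\nu=0$, so the $o_i^\nu$ are equal. They stay equal during the reset, whose scalar equation is monotone and therefore has unique forward solutions. Thus $e^0=e^1=0$ at all late times.

Adding these two equations gives $\mathcal L\gamma=0$. Since $\gamma-z\in\operatorname{range}\mathcal L$, it follows that $\gamma_i=\bar z_i$. ∎

Because the initial state is arbitrary, the conclusion also holds after finitely many changes of the graph, including arrivals and departures of agents, provided $N\le\bar N$.

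**Corollary 1.** Let $|\dot z|\le\psi$, $N\le\bar N$ and $0<\beta<1/2$. The same finite-time exactness is achieved by a protocol whose vector field and outputs are both $\beta$-Hölder.

*Proof.* Add states with $\dot Z_i=z_i$ and apply Theorem 1, with $m=2$, to $Z$. Output the derivative of its estimate, $z-\mathcal L(\dot{\mathsf p}+\Lambda\dot o^0+\Lambda\dot o^1)$. Here $\dot{\mathsf p}$ is a state, and $\dot o^\nu$ is the Hölder function of the state given by (3). ∎

### B. The limit of regularity

**Theorem 2.** Let $m\ge1$, $\psi>0$ and $1-1/m<\beta\le1$. Let $\mathcal G$ be connected and not complete. For every protocol (1) of regularity $\beta$ and every initial state, there are bounded smooth signals with $|z^{(m)}|\le\psi$, a solution and an agent $i$ such that $\limsup_{t\to\infty}|\gamma_i-\bar z_i|>0$.

*Proof.* Take nonadjacent agents $i\ne j$, and set all signals except $z_j$ to zero. Fix a smooth bump $b$ supported in $[0,1]$, with $|b^{(m)}|\le\psi$ and $0<b(\frac12)\le\max|b|\le1$.

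At each integer time $k$, consider two continuations from the current state: $z_j=0$, and $z_j=\tau^mb((t-k)/\tau)$. While the two states are within $\tau^m$, they separate at a rate at most $M\tau^{m\beta}$. Since $1+m\beta>m$, at time $k+\tau/2$ they differ by $O(\tau^{1+m\beta})=o(\tau^m)$, uniformly in $k$. So do the two values of $\gamma_i$.

The two averages differ by $b(\frac12)\tau^m/N$. For a fixed small $\tau$, one continuation therefore has error at least $b(\frac12)\tau^m/(3N)$. Choose that one, for each $k$ in turn. ∎

## IV. Construction of the tracking block

We build a Hölder equation $\dot w=F(t,w)$ with so much non-uniqueness that every admissible signal is the first coordinate of a solution. These solutions lie in a set $K$. A variable $y$ increases whenever a solution leaves $K$ or follows the wrong signal. Near $y=0$ we place infinitely many barriers. Each contains a finite-precision simulator that takes over and prevents further growth of the error. A solution can pass none of them, so its error is zero.

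Fix $m\ge2$ and a small $\epsilon>0$. Constants $C$ are independent of the scale under discussion. We write $u\lesssim h^a$ if $u\le Ch^{a-B\epsilon}$, where **$B$ depends only on $m$**. We write $u\simeq h^a$ if also $1/u\lesssim h^{-a}$. The graph enters only in Subsection E.

### A. A code for signals

Fix integers $r\ge3m/\epsilon^2$ and $\lambda\ge10^4r$ with $\lambda\equiv1\pmod r$. Put
$$\tau_k=\lambda^{-k},\qquad \mu=\lambda^{-m(r+1)},\qquad T_k=\tau_k(\mathbb Z+k/r),\qquad G_k=(\tau_k/r)\mathbb Z .$$
The points of $T_k$ are the *ticks* of level $k$. They cut time into *windows*, closed on the left. We have $T_k\subset T_{k+r}$. For $n\ge k$, the ticks of level $k$ lie in $G_n$, and in units of $\tau_n/r$ they are congruent to $k$ modulo $r$. Hence the levels that tick at a given time, if any, are $k_0,k_0+r,k_0+2r,\dots$ for some $k_0$.

We work on $0\le t<1$. An *instant* is a time $t$ or its left limit $t^-$. Let $\underline t_k$ be the last tick of level $k$ up to the instant. For a polynomial $P$ of degree less than $m$, set
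$$[P]_k=\big(\tau_k^{\iota-m}P^{(\iota)}(\underline t_k)\big)_{0\le\iota<m},\qquad |P|_k=|[P]_k| .$$
Taylor's formula gives
$$|P|_k\le3\lambda^{k-l}|P|_l\quad(k\le l),\qquad |P|_{k+1}\le3\lambda^m|P|_k.\tag{4}$$
Define also
$$\vartheta_k(t)=2(t-\underline t_k)/\tau_k+\sum_{l>k}\lambda^{m(k-l)}\,\#\big(T_l\cap(\underline t_k,t]\big)\in[0,3].$$

**Configurations.** A configuration of *depth* $n\le\infty$ at an instant consists of a polynomial $c$, *labels* $j_k\in\mathbb Z^m$ for $1\le k\le n-r-2$, and, if $n<\infty$, *free* polynomials $a_{n-r-1},\dots,a_{n-1}$. Put $a_0=0$ and $a_n=c$. The labeled polynomials are defined by
$$[a_k]_k=\mu\Big(j_k+\tfrac12+\tfrac12(-1)^{j_k}\operatorname{sat}[a_{k+r}-a_{k+r+1}]_{k+r}\Big).\tag{5}$$
This system is a contraction, so it has a unique solution. The vector $[a_k]_k$ lies in the *cell* $\mu(j_k+[0,1]^m)$. If two configurations have the same $j_k$, the differences $\delta_l=|a_l-a_l'|_l$ satisfy
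$$\delta_k\le\mu\max(\delta_{k+r},\delta_{k+r+1}).\tag{6}$$

The *excess* is $\sup_{0\le k<n}\tau_k(|a_k-c|_k-9-\vartheta_k)$. A *state* is a configuration of infinite depth with excess at most $0$. Configurations of finite depth $n$ will always have excess at most $\tau_{n-1}$. Thus $|a_k-c|_k\le13$ throughout. *Truncating* a state to depth $n$ keeps $c$, the $a_k$ with $k<n$, and the labels with $k\le n-r-2$.

**Evolutions.** In an evolution, $c$ is the Taylor polynomial, at the current time, of a function $v$ with $|v^{(m)}|\le1$. Labels and free polynomials of level $k$ change only at ticks of level $k$. When the levels $k=k_0,k_0+r,\dots$ tick, define, for those below the depth,
$$[b_k]_k=[a_{k+1}^-]_k-8\cos\big(\pi[b_{k-r}]_{k-r}/\mu\big),\qquad b_{k_0-r}=a_{k_0-r}^- .\tag{7}$$
Here $a^-$ is the value at $t^-$, and the cosine is omitted for $k\le r$. The new label $j_k$ is that of any cell containing $[b_k]_k$. A free $a_k$ becomes $b_k$. A *run* is an evolution consisting of states.

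The cosine makes the choice between two adjacent cells harmless. To quantify this, define the *life* of the label component $(k,\iota)$, with $l=k+r$, by
$$\Delta_{k,\iota}=\tau_l\big(6-\vartheta_l-|[a_l-c]_{l,\iota}|\big).$$

**Lemma 3.** The following hold along evolutions, for levels below the depth.

(a) If $k<n'$ and no level in $[k,n')$ ticks in $(t,s]$, then $|a_k(s)-a_k(t)|_k\le\lambda^{m(k-n')}$.

(b) Between times $t<s$ in one window of level $k$, $[a_k-c]_k$ changes by at most $\vartheta_k(s)-\vartheta_k(t)-(s-t)/\tau_k$. At a tick of level $k$, $|a_k-c|_k\le9$.

(c) Within a window of level $k+r$, $\Delta_{k,\iota}$ decreases at rate at least 1. Once it is at most $\tau_{k+r}$, the value $[a_k]_{k,\iota}$ stays at one endpoint of its cell, determined by the sign of $[a_{k+r}-c]_{k+r,\iota}$.

(d) If level $k+r$ ticks and $[b_k]_{k,\iota}$ is within $\mu/10$ of a point of $\mu\mathbb Z$, then $[a_k]_{k,\iota}$ becomes that point and $\Delta_{k,\iota}\le0$.

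(e) From every state, at any instant, and for every $v$ compatible with its $c$, there is a run.

*Proof.* (a) Labeled levels in $[k,n')$ keep their cells and so change by at most $\mu$. Free ones do not change. This proves the bound for levels at least $n'-r-1$. Downward induction with (6) proves the rest.

(b) We have $|\dot c|_k\le1/\tau_k$. Apply (a) with $n'$ the least level above $k$ that ticks in $(t,s]$. That tick contributes $\lambda^{m(k-n')}$ to $\vartheta_k$. At a tick, (4) and (7) give $|a_k-c|_k\le8+39/\lambda+\mu$.

(c) The rate follows from (b). If $\Delta_{k,\iota}\le\tau_l$, then $|[a_l-c]_{l,\iota}|\ge2$, while $|a_{l+1}-c|_l\le1$. So (5) is saturated. The sign cannot change, because by (b) the change within a window is at most 3.

(d) Let the point be $\mu J$. Since $8\cos(\pi/10)>7$, the new $[a_l-c]_{l,\iota}$ has modulus at least 6 and sign $-(-1)^J$. Both possible labels, $J-1$ and $J$, give the value $\mu J$ in (5).

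(e) Evolve the truncations, each of which undergoes finitely many updates. By (b), their excess stays nonpositive. Each label on each window has finitely many possible values, so a diagonal subsequence makes all labels eventually constant. By (6) the $a_k$ converge, and all the defining conditions are closed. ∎

### B. Stability of the code

Let $\operatorname{sq}:\mathbb R\to\mathbb R^2$ traverse the boundary of $[-1,1]^2$ at constant speed with period $1000\lambda^m$. Let $\Delta^n_{k,\iota}$ be the life computed with $a_n$ in place of $c$, and with $\vartheta_l$ frozen at the last point of $G_n$. For $k\le n-r-2$, (4) and the definition of $\vartheta_l$ give $|\Delta^n-\Delta|\le40\tau_n$.

For a configuration of depth at least $n$, the *feature vector* $\Theta_n$ lists
$$\operatorname{sq}([a_k]_{k,\iota})\quad(1\le k\le n),\qquad (-1)^{j_{k,\iota}}\operatorname{sat}\big((\Delta^n_{k,\iota}/\tau_n-150)_+\big)\quad(1\le k\le n-r-2).$$
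A label feature vanishes if $\Delta\le100\tau_n$, and has modulus 1 if $\Delta\ge200\tau_n$.

For two configurations at the same instant, call $(k,\iota)$ *disputed* if $k\le n-r-2$ and $j_{k,\iota}\ne j'_{k,\iota}$. Write $x\sim_{n,\delta}x'$ if

- $|a_k-a_k'|_k\le\delta$ for $n-r-1\le k\le n$, and
- every disputed component has $[a_k]_{k,\iota}=[a'_k]_{k,\iota}$, and life at most $300\tau_n$ in both configurations.

In that case (6), applied componentwise, gives
$$|a_k-a_k'|_k\le C\delta\lambda^{m(k-n)}\qquad(k\le n).\tag{8}$$

**Lemma 4.** There is $\delta_0>0$ such that the following hold.

(a) If $|\Theta_n(x)-\Theta_n(x')|\le\delta\le\delta_0$, then $x\sim_{n,C\delta}x'$, with disputed lives at most $200\tau_n$.

(b) If $x\sim_{n,\delta}x'$, then $|\Theta_{n'}(x)-\Theta_{n'}(x')|\le C\delta\lambda^{m(n'-n)}$ for $n'<n$. This also holds for $n'=n$ if the disputed lives are at most $100\tau_n$.

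(c) Suppose $x\sim_{n,\delta}x'$ at $t^-$ and $\delta':=C\lambda^{2mn/r}\delta\le\mu/10$. Then $x\sim_{n,C}x'$ at $t$. If both have depth exactly $n$, then $x\sim_{n,\delta'}x'$ at $t$.

*Proof.* (a) Induct on $k$, starting from $a_0=a_0'$. If $|a_{k-1}-a'_{k-1}|_{k-1}\le1$, then (4) gives $|a_k-a_k'|_k\le81\lambda^m+26$. This is less than half the period of $\operatorname{sq}$, so $|a_k-a_k'|_k\le C\delta<\mu$.

Disputed labels are therefore adjacent and have opposite parity. Their features can be close only if both lives are below $200\tau_n$. By Lemma 3(c) both values lie in $\mu\mathbb Z$, so they coincide.

(b) Disputed features vanish. An undisputed label feature differs by at most $\lambda^{n'-l}|a_l-a_l'|_l+3|a_{n'}-a'_{n'}|_{n'}$. Now use (8).

(c) We have $8\pi/\mu\le\frac12\lambda^{m(r+2)}$. Induction in (7), using (8), gives
$$|b_k-b_k'|_k\le C\delta\lambda^{m(k-n)+2mk/r}\le\delta'\qquad(k<n).$$
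Consider a component that is disputed at $t$.

- If its level ticked, a cell boundary lies between the corresponding entries of $b_k$ and $b_k'$. Lemma 3(d) applies to both.
- If $k=k_0-r$, it was already disputed, with a common value in $\mu\mathbb Z$. Lemma 3(d) applies again.
- Otherwise it was already disputed, and Lemma 3(c) applies.

This proves the second condition of $\sim$. The first holds with a constant because $|c-c'|_n\le C$. At depth $n$ it holds with $\delta'$, because $c$ is unchanged and each free polynomial is either unchanged or equal to $b_k$. ∎

Define $\mathsf d(x,x')=\sup_n\tau_n^m|\Theta_n(x)-\Theta_n(x')|$, where $n$ does not exceed either depth. For states, Lemma 4(a) shows that
$$\mathsf d(x,x')\le h^m\quad\Longrightarrow\quad|(c-c')^{(l)}(t)|\le Ch^{m-l}\quad(l<m).\tag{9}$$

**Lemma 5.** (a) If $G_n$ misses $(t,s]$ and $n$ is below the depth, then $\Theta_{n'}$ changes by at most $C\lambda^{m(n'-n)}$ between $t$ and $s$.

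(b) Suppose two evolutions, with arbitrary $v$ and $v'$, have $\mathsf d\le h^m$ at an instant. Then $\mathsf d\le Ch^{m-\epsilon^2}$ for the following time $h$. If either has finite depth $n$, we require $h\ge\tau_n$.

(c) At each instant there are at most $C^n$ possible vectors $(j_1,\dots,j_n)$. Configurations with the same vector have $\mathsf d\le C\tau_n^m$.

*Proof.* (a) Use Lemma 3(a) and the feature estimate in the proof of Lemma 4(b). For $n'>n$ the bound is trivial.

(b) We may assume $h$ is small. Choose $n_0$ with $h<\tau_{n_0}/r\le\lambda h$. The interval contains at most one point of $G_{n_0}$. Before and after that point, (a) changes $\mathsf d$ by at most $Ch^m$. At the point, apply Lemma 4 at level $n_1=\lfloor(1-3/r)n_0\rfloor$. There $\delta\le C\lambda^{-3mn_0/r}$, so $\delta'$ is small. We obtain $\mathsf d\le C\tau_{n_1}^m\le Ch^{m-3m/r}$.

(c) Given the cell of $a_{k-1}$, (4) leaves at most $C$ cells for $a_k$. Equal label vectors imply $\sim_{n,1}$. ∎

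### C. A Hölder equation containing all runs

**Lemma 6.** There are $d_0$, an exponent $\beta_1=1-1/m-O(\epsilon)$ with $\beta_1\le 1-1/m$, a bounded $\beta_1$-Hölder map $F$, and a map $W(t,\xi)\in\mathbb R^{d_0}$ on states whose first coordinate is the value of $c$ at $t$. For $t\le0.8$ they have the following properties.

(a) For each run $x$, the curve $W^x(t)=W(t,x(t))$ solves $\dot w=F(t,w)$.

(b) If $\mathsf d(\xi,\xi')\le h^m$, then $|W(t,\xi)-W(t,\xi')|\lesssim h^m$.

(c) If $|W^x(t)-W^{x'}(t)|\le h^m$, then $\mathsf d(x(s),x'(s))\lesssim h^m$ at some $s$ with $0\le s-t\lesssim h$. Moreover, $|(v-v')^{(l)}(t)|\lesssim h^{m-l}$ for $l<m$.

*Proof.* **Smoothing.** Fix a large $n$. Let $\phi_0(t,\xi)$ be a coordinate of $\tau_n^m\Theta_n(\xi)$, multiplied by the indicator of either the even or the odd intervals of $G_{\lceil(1+\epsilon)n\rceil}$. It is 1-Lipschitz for $\mathsf d$.

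Put $s_0=\tau_n$, $s_1=\tau_n^{1+2\epsilon}$, and $s_{l+1}=s_l^{1+\epsilon}$ for $l\ge1$. Let $S_l$ average a function over $[t,t+s_l]$ with a fixed smooth probability kernel, rescaled. Write $\phi^x(t)=\phi(t,x(t))$.

If $\phi_{l-1}$ is $L_{l-1}$-Lipschitz, Lemma 5(b) gives
$$|S_l\phi_{l-1}^x(t)-S_l\phi_{l-1}^{x'}(t)|\le L_l\big(\mathsf d(x(t),x'(t))+s_l^m\big),\qquad L_l=Cs_l^{-\epsilon^2}L_{l-1}.$$
Taking the infimum over all runs from time $t$, define
$$\phi_l(t,\xi)=\inf_x\big\{S_l\phi_{l-1}^x(t)+L_l\,\mathsf d(\xi,x(t))\big\}.$$
This function is $L_l$-Lipschitz. Along a run it is upper semicontinuous from the right, by Lemma 5(a), and hence measurable. Each step shortens the time interval by $s_l$, so $[0,0.9]$ survives. Moreover $L_l\le C^ls_l^{-\epsilon-\epsilon^2}\le Cs_l^{-2\epsilon}$, and
$$\phi_l^x=S_l\phi_{l-1}^x+R_l,\qquad |R_l|\le Cs_l^{m-2\epsilon}.$$

Let $S_{>l}=S_{l+1}S_{l+2}\cdots$. It averages over $[t,t+2s_{l+1}]$, and the $q$-th derivative of its kernel has integral norm at most $Cs_{l+1}^{-q}$. It follows that $\phi_l$ converges to a function $\phi_\infty$ of $(t,\xi)$. With $R_0=\phi_0^x$,
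$$\phi_\infty^x=\sum_{l\ge0}S_{>l}R_l=S_{>l}\phi_l^x+O(s_{l+1}^{m-2\epsilon})\quad\text{for each }l.\tag{10}$$

Let $\Xi(t,\xi)\in\ell^\infty$ list these limits in order of increasing $n$. Those of level $n$ are $O(\tau_n^m)$. They have three properties.

(i) The coordinates of $\Xi^x$ are uniformly bounded in $C^{m-1,1-O(\epsilon)}$. Indeed, the $q$-th derivative of $S_{>l}R_l$ is $\lesssim s_l^{m-q}$ for $q\le m$.

(ii) If $\mathsf d\le h^m$, then $|\Xi-\Xi'|\lesssim h^m$. This is clear for levels with $\tau_n\le h$. Otherwise use (10) with $s_{l+1}\le h<s_l$, the bound on $L_l$, and Lemma 5(b).

(iii) If $|\Xi^x(t)-\Xi^{x'}(t)|\le\delta_0\tau_n^m/4$, then $\mathsf d\le C\tau_n^m$ at some time in $[t,t+\tau_n]$. To see this, use (10) with $l=0$, where the error is $o(\tau_n^m)$. The kernel meets at most two intervals of $G_{\lceil(1+\epsilon)n\rceil}$, and one carries at least half its mass. On that interval $\Theta_n$ varies by $o(1)$, so the two feature vectors differ there by at most $\delta_0$. Apply Lemma 4(a),(b).

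**Projection.** The range of $\Xi$ over $t\le0.85$ is covered by $\delta^{-C}$ balls of radius $\delta$. This follows by moving along a run to the next multiple of $\delta$ and using (i), (ii) and Lemma 5(c).

Let $\Pi$ have $d_0-1$ rows and independent entries, uniform on $[-\nu^{-2},\nu^{-2}]$ in column $\nu$. Two points of the range at distance at least $\delta/2$ differ by that much in a coordinate $\nu\le C\log^2(1/\delta)$. So their images are within $\delta^{1+\epsilon}$ with probability at most $(C\delta^\epsilon\log^4(1/\delta))^{d_0-1}$.

Take a union bound over pairs in a $\delta^2$-net, and apply the Borel–Cantelli lemma over dyadic $\delta$. For large $d_0$ this gives a $\Pi$ with $|\Xi-\Xi'|\le C|\Pi\Xi-\Pi\Xi'|^{1/(1+\epsilon)}$ on the range. Put $W=(c(t),\Pi\Xi)$. Now (b) follows from (ii) and (9), and the first part of (c) follows from (iii).

**The vector field.** In the situation of (c), choose $h_1\simeq h$ with $s-t\le h_1$ and $\mathsf d(x(s),x'(s))\le h_1^m$. By (b) and Lemma 5(b), $D=W^x-W^{x'}$ satisfies $|D|\lesssim h^m$ on $[s,s+h_1]$. By (i), so does its Taylor polynomial of degree $m-1$ at $t$. Hence $|D^{(l)}(t)|\lesssim h^{m-l}$ for $l<m$. This completes (c).

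Taking $l=1$ shows that, at a fixed time, $\dot W^x$ is a $\beta_1$-Hölder function of $W^x$. To compare different times, continue the earlier run and use (i). Extend the resulting function of $(t,w)$ to obtain $F$. ∎

Let $K=\{(t,W(t,\xi)):t\le0.7\}$. Since $1/(1-\beta_1)=m-O(\epsilon)$, scalar comparison gives the following fact.

**(S)** Suppose two curves satisfy $|\dot w-F(t,w)|\lesssim h^{m-1}$ and are $\lesssim h^m$ apart at one time. Then they are $\lesssim h^m$ apart for a time $Ch$ in either direction.

### D. A simulator at one scale

Fix a large $n$ and put
$$h=\tau_{n-1}/r\ge10^4\tau_n,\qquad t_p=ph,\qquad\eta=h^\epsilon,\qquad g=h\eta^{12}.$$
Levels below $n$ tick only at the times $t_p$. We use only $t_p\le0.6$.

Let $Y_p$ be the set of configurations of depth $n$ at $t_p^-$ with excess at most $h/10$. The *data* of such a configuration are its free polynomials and $c$. The norms $|\cdot|_k$, $n-r-1\le k\le n$, in which we measure data are equivalent up to constants. By (6), for fixed labels,
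$$\max_{k<n}\tau_k|a_k-a_k'|_k\ \text{ is attained at a free level.}\tag{11}$$

Let $\Sigma_p(\xi,u)$ be the result of evolving $\xi$ from $t_p^-$ to $t_{p+1}^-$ with $v^{(m)}=u\in[-1,1]$. If $\xi$ has excess at most $h/5$, Lemma 3(b) shows that the result has excess at most $-4h/5$.

There is then a state with the same labels as the result. To obtain it, give each free $a_k$ the label of its cell, and give each level $k\ge n$ the label of the cell of $[c]_k$. By (11), this changes each $\tau_k|a_k-c|_k$, $k<n$, by at most $\mu\tau_{n-r-1}\le\tau_n$.

**Lemma 7 (steps).** There are $d_1$, independent of $n$, and maps $\Gamma_p:Y_p\to[-1,1]^{d_1}$ with
$$\eta|\Theta_n(\xi)-\Theta_n(\xi')|\le|\Gamma_p\xi-\Gamma_p\xi'|\le|\Theta_n(\xi)-\Theta_n(\xi')|.\tag{12}$$
Say that $\sigma$ *holds* $\xi\in Y_p$ if $|\sigma-\Gamma_p\xi|\le\eta^3$. There are $\eta^{-4}$-Lipschitz maps $\Phi_p$ into $[-1,1]^{d_1}$ such that, whenever $\sigma$ holds $\xi$,
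$$\Phi_p(\sigma,u)=\Gamma_{p+1}\Sigma_p(\tilde\xi,u).$$
Here $\tilde\xi$ has the labels of $\xi$, and its data are within $C|\sigma-\Gamma_p\xi|/\eta$ of those of $\xi$.

*Proof.* For fixed labels, $\Theta_n$ is built from $O(n)$ piecewise linear functions, each with a bounded number of relevant branches. By Lemma 5(c), differences of feature vectors therefore lie in $C^n$ linear subspaces of bounded dimension. Their unit spheres have $\eta$-nets of total size $C^n\eta^{-C}$.

Let $D=O(n)$ be the length of $\Theta_n$. Take a $d_1\times D$ matrix with independent entries uniform on $[-1/D,1/D]$. Its norm is at most 1. It sends a given unit vector to one of length at most $2\eta$ with probability at most $(2D\eta)^{d_1}$. For a large constant $d_1$, a union bound over the nets gives a matrix whose composition $\Gamma_p$ with $\Theta_n$ satisfies (12).

Extend the inverse map $\Gamma_p\xi\mapsto\Theta_n(\xi)$ to a $1/\eta$-Lipschitz map $\Psi$. If $\sigma$ holds $\xi$, take the pairs of $\Psi(\sigma)$ that correspond to the data and project them radially onto the boundary of the square. Let $\tilde\xi$ have the data, nearest to those of $\xi$, that give these values of $\operatorname{sq}$. The data move by at most $C\eta^2$, so $\tilde\xi$ has excess at most $h/5$.

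Now let $\sigma,\sigma'$ hold $\xi,\xi'$, with $\delta=|\sigma-\sigma'|\le\eta^3$. By (12), Lemma 4(a) applies to $\xi,\xi'$. The small change of data keeps the disputed components saturated, so $\tilde\xi\sim_{n,C\delta/\eta}\tilde\xi'$.

Apply Lemma 4(c), noting that $\lambda^{2mn/r}\le C/\eta$. After the further time $h$, all disputed lives are negative. By Lemma 4(b), the two proposed values of $\Phi_p$ differ by at most $C\eta^{-2}\delta+C|u-u'|$.

The case $\delta=0$, $u=u'$ shows that $\Phi_p$ is independent of all choices. Since it is bounded, it is $\eta^{-4}$-Lipschitz on its domain. Extend it. ∎

The simulator must be able to start at any time. Put $I_p=[t_{p-1}-7g,\ t_p-2g]$. Superscripts $p$ below are read modulo 2.

**Lemma 8 (entry).** For each run $x$ from a time $t\in I_p$, there is $\xi_p(t,x)\in Y_p$ with the labels that $x$ has at $t_p^-$. There are maps $J^0,J^1$ of $(t,w)$ into $[-1,1]^{d_1}$, with Lipschitz constant $\lesssim h^{-m}$, such that the following hold.

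(a) If $t'\in I_p$ and $0\le t'-t\le g\eta^{12}$, then $|J^p(t',W^x(t'))-\Gamma_p\xi_p(t,x)|\le\eta^9$.

(b) If $t\in I_p\cap I_{p+1}$, $|\sigma-\Gamma_p\xi_p(t,x)|\le\eta^8$ and $|u|\le\eta^8$, then $\Phi_p(\sigma,u)$ holds $\xi_{p+1}(t,x)$.

*Proof.* Let $\xi_p^*$ be the truncation of $x(t_p^-)$. For $t_{p-1}\le s<t_p$, let $\mathbf a(s)$ be the data of the truncation of $x(s)$. For $t\le s<t_{p-1}$, let it be the data of $\Sigma_{p-1}(\xi^*_{p-1},0)$. The latter configuration can be given the labels of $x$, because truncation does not affect the $b_k$ with $k\le n-2$. Define the data of $\xi_p(t,x)$ as the mean of $\mathbf a$ over $[t+g,t+2g)$.

Compare $\xi_p(t,x)$ with the truncation of $x(s_0)$, for any $s_0\in[t_{p-1},t_p)\cap[t,t+8g]$. The free levels differ by at most $2\mu$, plus $39/\lambda$ at level $n-1$. The polynomial $c$ differs by at most $8g/\tau_k$ in $|\cdot|_k$. By (11), each $a_k-c$ differs by at most $50\tau_n/\tau_k$. In particular, $\xi_p(t,x)\in Y_p$.

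By Lemma 6(c) and Lemma 5(b), we can choose $\ell\simeq h^m$, $\ell\le h^m$, with the following property. If $t\le t'$ lie in $I_p$ and the points $(t,W^x(t))$, $(t',W^{x'}(t'))$ are within $\ell$, then
$$\mathsf d(x,x')\le Cg^{m-\epsilon^2}\quad\text{on }[t+g,t+8g].$$
On this interval, Lemma 4(a) at level $n+1$, together with (9), shows that the truncations satisfy $\sim_{n,C\eta^{11}}$, with disputed lives at most $\tau_n$. Using Lemma 4(c) for $s<t_{p-1}$, we get $|\mathbf a(s)-\mathbf a'(s)|\le C\eta^{10}$.

Shifting the averaging interval changes the mean by at most $C(t'-t)/g$. The comparison in the preceding paragraph keeps disputed components at their common values, with lives at most $51\tau_n$. Lemma 4(b) now gives
$$|\Gamma_p\xi_p(t,x)-\Gamma_p\xi_p(t',x')|\le C\eta^{10}.$$
Lemma 1, with distances divided by $\ell$, supplies $J^0$ and $J^1$. Together with the estimate for shifts, this proves (a).

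In (b), $\xi_{p+1}(t,x)=\Sigma_p(\xi_p^*,0)$, whose code is $\Phi_p(\Gamma_p\xi_p^*,0)$. No grid $G_{n'}$ with $n'\ge n$ and spacing greater than $6g$ meets $(t+g,t_p)$. So, by Lemma 3(a), the data of $\xi_p(t,x)$ and $\xi_p^*$ differ by at most $Cg/h=C\eta^{12}$. Their labels agree. The Lipschitz bound on $\Phi_p$ proves (b). ∎

Finally, the simulator must steer $w$. A *guide* for $\xi\in Y_p$ is a solution $\omega$ of $\dot w=F(t,w)$ on $[t_p-3h,t_p+3h]$ with $\omega(t_p)=W^x(t_p)$, where $x$ is a run having the labels of $\xi$ at $t_p^-$. Both $\xi_p(t,x)$ and $\Sigma_{p-1}(\tilde\xi,u)$ have guides.

By Lemmas 4, 5(b),(c) and 6(b), followed by (S), the following pairs of curves are $\lesssim h^m$ apart where both are defined:

1. guides for $\xi$ and $\xi'$, if $|\Gamma_p\xi-\Gamma_p\xi'|\le3\eta^3$;
2. guides for $\xi$ and $\Sigma_p(\tilde\xi,u)$;
3. a guide for $\xi_p(t,x)$ and the curve $W^x$.

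Choose $\rho\simeq h^m$, $\rho\ge h^m$, bounding these distances, also when the two times differ by up to $h^m$. Apply Lemma 1 in the variables $(t/h^m,\sigma/\eta^3,w/h^m)$. It gives maps $Q^0,Q^1$, 2-Lipschitz in these variables, with
$$\Big|Q^p(t,\sigma,w)-\operatorname{sat}\frac{\omega(t)-w}{100\rho}\Big|\le0.02\tag{13}$$
whenever $t\in I_p$, $\sigma$ holds $\xi\in Y_p$, and $\omega$ is a guide for $\xi$.

### E. Proof of Proposition 1

The block's state is $X=(w,y,S^0,S^1,q)\in\mathbb R^{d_0+1+2d_1+m}$, and $o$ is the first coordinate of $w$. In $X^*$, $w$ is the image at time 0 of the state with $c=0$ and all labels zero. The other coordinates of $X^*$ vanish.

Put $D=\operatorname{dist}((t,w),K)$. The base field is
$$\dot w=F(t,w),\qquad\dot y=\min\big\{1,(\max(D,|e|,\bar y)-y)_+\big\}^{\beta_1},\qquad\dot S^\nu=0,\qquad\dot q=0.$$

**One barrier.** At the scale of Subsection D, choose the following numbers, in this order. Here $M$ is the Hölder constant of $F$.

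- $y^-\simeq h^m$, with $y^-\le h^m$ and $y^-\operatorname{Lip}J^\nu\le\eta^9$.
- $R\simeq h^{m-1}$, with $R\ge100(\rho/g+M(12\rho)^{\beta_1})$.
- $H\simeq h$, with $h=o(H)$, as specified in Step 4. Put $y^+=H^m$.
- $V\simeq h^{m-1}$, with $V\ge R+(y^+)^{\beta_1}$ and $y^-/V\le g\eta^{13}$.

We use piecewise linear cutoffs with values in $[0,1]$.

- $\chi_0(y)$ equals 1 on $[2y^-,5y^-]$ and has support $[y^-,6y^-]$.
- $\chi_1(y)$ is the tent of height 1 on $[2y^-,4y^-]$.
- $\chi_2(y)$ equals 1 on $[5y^-,y^+]$ and has support $[4y^-,2y^+]$.
- $\varsigma_p(t)$ is the tent of height 1 on $[t_p-6g,t_p-5g]$.
- $\pi^0(t)+\pi^1(t)=1$, and $\pi^p=1$ on $[t_{p-1}-3g,t_p-4g]$.

Write $\sigma^\nu=S^\nu/h^m$ and $u=\operatorname{sat}(H^{-m}\mathsf k^{\rm T}q)$. The barrier adds the following terms to the base field:
$$\begin{aligned}
\text{to }\dot y:\quad&V\chi_0,\\
\text{to }\dot w:\quad&R\chi_2\textstyle\sum_\nu\pi^\nu Q^\nu(t,\sigma^\nu,w),\\
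\text{to }\dot\sigma^\nu:\quad&\frac{V\chi_1}{\eta y^-}\big(J^\nu(t,w)-\operatorname{sat}\sigma^\nu\big)+\frac{\chi_2}{\eta g}\sum_{p+1\equiv\nu}\varsigma_p\big(\Phi_p(\sigma^p,u)-\operatorname{sat}\sigma^\nu\big),\\
\text{to }\dot q:\quad&H^{m-1}\chi_2\operatorname{sat}\big(H^{-m}(\mathsf Aq+\mathsf be)\big).
\end{aligned}$$
As a field in $(t,X,e)$, this has size $\lesssim h^{m-1}$ and Lipschitz constant $\lesssim h^{-1}$. Its $\beta$-Hölder norm is therefore
$$\lesssim h^{(m-1)(1-\beta)-\beta}=h^{m-1-m\beta}.$$
Since $\beta<1-1/m$, we can fix $\epsilon=\epsilon(m,\beta)$ so that this tends to zero with $h$, and so that $\beta_1\ge\beta$.

**All barriers.** Let $f$ be the base field plus the barriers of a sparse sequence of scales. Choose the sequence so that the Hölder norms are summable. Require also, for each barrier, that all finer barriers are supported in $y<y^-$ and have total size at most $\eta^9y^-$. Then $f$ is bounded and $\beta$-Hölder.

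Fix a solution of (2), a connected component, and a barrier of sufficiently small scale. Let $[0,T^\dagger]$ be the largest initial subinterval of $[0,\frac12]$ on which all $D_i$ and $|e_i|$ are at most $y^+$. We shall show that they are at most $y^+/2$ there.

On this interval $\max_iy_i$ cannot increase while it lies in $(y^+,2y^+)$. So the nondecreasing functions $y_i$ stay at most $y^+$, and coarser barriers are inactive. All statements below are restricted to $[0,T^\dagger]$.

**Step 1: loading.** Let $T_i$ be the first time at which $y_i=2y^-$. Before $T_i$, comparison with runs from nearest points of $K$ bounds the upper right derivative of $D_i$ by $CD_i^{\beta_1}+y^-$. When $D_i\ge4y^-$, this is at most $C\dot y_i$. Hence $D_i\le Cy^-$ up to $T_i$.

Choose a run $x$ from a point $(t,W^x(t))$ within $Cy^-$ of $(T_i,w_i(T_i))$. While $y_i\in[2y^-,5y^-]$, we have $V\le\dot y_i\le2V$. This passage lasts at most $3y^-/V$. Since $R+(y^-)^{\beta_1}\le V$, the point $(T_i+s,w_i(T_i+s))$ stays within $Cy^-$ of $(t+s,W^x(t+s))$ during it.

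There are one or two indices $p$ with $T_i\in(t_{p-1}-6.5g,\ t_p-2.5g]$. For these, Lemma 8(a) shows that the loading target $J^p$ stays within $C\eta^9$ of $\Gamma_p\xi_p(t,x)$. The registers $\sigma^\nu$ lie in $[-1,1]^{d_1}$, and loading contracts their initial error by a factor at most $e^{-1/(2\eta)}$. So when $y_i=4y^-$, the register $\sigma^p$ is within $\eta^8$ of $\Gamma_p\xi_p(t,x)$.

**Step 2: simulation.** If two registers were loaded, part of a writing interval may remain. During it $|u|\le\eta^8$. By Lemma 8(b) and convexity, the second register still holds $\xi_{p+1}(t,x)$ afterwards.

On each later writing interval, $u$ varies by at most $Cg/H\le C\eta^{12}$, and the initial error contracts by $e^{-1/(2\eta)}$. By Lemma 7, the registers therefore hold successive configurations
$$\xi_{p+1}=\Sigma_p(\tilde\xi_p,u_p),\qquad u_p=u(t_p-6g).$$
The register $\sigma^p$ holds $\xi_p$ whenever it is used in $[t_{p-1}-4g,t_p-3g]$.

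Choose guides $\omega_p$ for the $\xi_p$. At the end of the passage, $w_i$ is within $2\rho$ of the current guide. On $[t_{p-1}-3g,t_p-3g]$, (13) shows that $|w_i-\omega_p|$ decreases at rate at least
$$0.07R-M(12\rho)^{\beta_1}\ge\rho/g$$
whenever it lies in $[10\rho,12\rho]$. Changing guides adds at most $\rho$. So $w_i$ stays within $12\rho$ of the current guide.

**Step 3: the error at entry.** Let $T_*=\min_iT_i$, or $T_*=T^\dagger$ if no agent enters. Once $y_j\ge5y^-$, a neighbor that has not entered has $\dot y_i\ge(y^-)^{\beta_1}$. It enters within time $2(y^-)^{1-\beta_1}\le2h$. So there is a grid time $T_{\rm on}\le T_*+Ch$ that lies at least $3h$ after every agent's passage.

Fix $T\le T_*$. If $T\ge h$, choose for each agent a run $x_i$ from a point within $Cy^-$ of $(T-h,w_i(T-h))$. If $T<h$, start $x_i$ at the initial state. Let $v_i$ be its signal. By (S), $|w_i-W^{x_i}|\lesssim h^m$ until $T+Ch$. We claim that on the same interval
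$$|(\zeta-\mathcal L^2v)^{(l)}|\lesssim h^{m-l}\qquad(l<m).\tag{14}$$

The $m$-th derivative of $\zeta-\mathcal L^2v$ is bounded. For $T<h$, (14) follows from the zero initial values. For $T\ge h$, we have
$$\int_{T-h}^T(|e_i|-2y^-)_+^{\beta_1}\,dt\le2y^- .$$
Hence every subinterval of length $h/(4m)$ contains a time at which $|e_i|\le Ch^m$. Interpolation at $m$ such times, at least $h/(4m)$ apart, proves (14).

In particular, $D_i\lesssim h^m$ and $|e_i|\lesssim h^m$ up to $T_{\rm on}$.

**Step 4: feedback.** After $T_{\rm on}$, define $\hat v_i$ on $[t_p,t_{p+1})$ as the signal used in agent $i$'s step $\Sigma_p(\tilde\xi_p,u_p)$. By Lemma 7, $\hat v_i^{(l)}$ jumps by at most $C\eta^2h^{m-l}$ at each $t_p$, for $l<m$.

On $[t_p,t_{p+1}]$, $w_i$ is within $14\rho$ of $\omega_p$. By (S), it is within $\lesssim h^m$ of the run that defines this guide. That run has the labels of $\xi_p$ at $t_p^-$, so its polynomial $c$ is within $C$ of that of $\xi_p$ in $|\cdot|_n$. Therefore
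$$D_i\lesssim h^m,\qquad|o_i-\hat v_i|\lesssim h^m.\tag{15}$$
Put $E=\zeta-\mathcal L^2\hat v$. Lemma 6(c) and (14) give
$$|E^{(l)}(T_{\rm on})|\lesssim h^{m-l}\qquad(l<m).\tag{16}$$

The bounds (14)–(16) do not depend on $H$ or $V$. Choose $H\simeq h$ so that each of these bounds $\lesssim h^{m-l}$ is $o(H^{m-l})$.

In the time variable $t/H$, the functions $H^{-m}E$ and $H^{-m}q_i$ now obey the system of Lemma 2, as long as no saturation is active. Their initial values are $o(1)$, and the perturbations are:

- the input $\zeta^{(m)}$, of size at most $\kappa$;
- the measurement error $H^{-m}(e-E)=o(1)$;
- the sampling error $u_p-u(t)=O(h/H)$;
- jumps of size $o(h/H)$, at intervals $h/H$.

By exponential stability, the scaled state stays within $C\kappa+o(1)$, where $C$ depends only on $m$ and $\bar N$. Fix $\kappa$ small. Then no saturation occurs, and $D_i,|e_i|\le y^+/2$ on all of $[0,T^\dagger]$.

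Thus $T^\dagger=\frac12$ and $|e|\le y^+$ on $[0,\frac12]$. This holds for every sufficiently fine barrier, and $y^+\to0$. Hence $e\equiv0$. ∎

## V. Comparison with earlier protocols

The second algorithm of [12] can be written, with the incidence matrix $\mathcal B$, as
$$\dot\xi=-\rho\tanh(c\mathcal B^{\rm T}\gamma),\qquad\gamma=\mathcal B\xi+(I-\alpha\mathcal L)z.$$
It has regularity 1. By Theorem 2, no choice of its parameters makes it exact on a connected graph that is not complete, for any $m$.

This agrees with the condition $\alpha I=\mathcal L^+$ imposed in [12]. Since $\mathcal L^+$ is singular, the condition can hold at most on $\mathbf 1^\perp$. There it makes $\mathcal L$ a multiple of $I-\mathbf 1\mathbf 1^{\rm T}/N$, so the graph is complete. On the complete graph, the feedforward $\gamma=(I-\mathcal L/N)z$ is already exact.

For $m=1$, Theorem 2 shows that the sign function in [4], [5] cannot be replaced by any uniformly Hölder dynamics while the outputs remain Lipschitz. For $m\ge2$, Theorem 1 shows that the discontinuity in [7]–[9] is not needed to track the average exactly.

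We report no simulations. The dimension $d(m,\beta)$ is very large, and $f$ is defined through limits and random choices. We make no claim about behavior under noise, delay or sampling.

## VI. Conclusion

For signals with a known bound on the $m$-th derivative, $m\ge2$, and undirected networks of bounded size, robust finite-time exact DAC with linear outputs is possible at every Hölder exponent below $1-1/m$. On connected graphs that are not complete, even asymptotic exactness with Lipschitz outputs is impossible above that exponent. Whether the exponent $1-1/m$ itself can be attained, and how small the state dimension can be made, remain open.
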